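# Reinforcement Learning in Rich-Observation MDPs without Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rich-observation Markov decision process (ROMDP), each of $Y$ observations is emitted by one of $X$ hidden states, and the learner is not told which. We ask how much regret this adds to that of a learner who sees the hidden state. Let $A$ be the number of actions, $H$ a bound on the bias span, and $\gamma$ the smallest nonzero distance between two hidden states under the same action. We give a polynomial-time spectral algorithm whose regret after $N$ steps is
$$\tilde O\big(\sqrt{HXAN}+HAY(Y^{1/4}+X)/\gamma\big)$$
on every weakly communicating ROMDP. The first term is the minimax rate for the hidden MDP. We prove that the term $HAY^{5/4}/\gamma$ is also necessary, already with five hidden states. If every action distinguishes all hidden states, as it does when transitions have full rank, a second algorithm has an additive term linear in $Y$. Neither result needs ergodicity, reachability, or a lower bound on emission probabilities.

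## 1 Introduction

A reinforcement learning (RL) agent incurs regret for every state and action it has to explore. This is wasteful when many observations describe the same underlying situation, since their samples could be shared. The agent must, however, discover which samples to share while it acts, and from data shaped by its own decisions.

Azizzadenesheli, Lazaric and Anandkumar (2016) studied this problem for average-reward ROMDPs. Their algorithm SL-UCRL attains the regret bound of UCRL on the hidden MDP, plus an additive cost for clustering. They assume that every policy is ergodic and that every transition matrix has full rank, and they leave the non-ergodic case open.

**Contributions.** We remove both assumptions, make the leading term optimal, and find the optimal order of the additive cost when $X\le Y^{1/4}$. In the table, $D$ is the diameter of the hidden MDP, $\tau_M$ is its worst-case return time, and logarithms are omitted. One can always take $H=D$.

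| | Hypotheses | Leading term | Additive term |
|---|---|---|---|
| SL-UCRL | ergodic, full rank | $DX\sqrt{AN}$ | $\tau_MAY^2/\gamma^2$ |
| Theorem 1 | bounded span | $\sqrt{HXAN}$ | $HAY(Y^{1/4}+X)/\gamma$ |
| Corollary 1 (lower bound) | bounded span | $\sqrt{HXAN}$ | $HAY^{5/4}/\gamma$ |
| Theorem 2 | bounded span, full separation | $\sqrt{HXAN}$ | $HX^4A^2Y/\gamma^2$ |

The additive term of SL-UCRL is a minimum of several expressions, each at least quadratic in $Y$, and the table shows the simplest. Theorem 2 covers every ROMDP covered by SL-UCRL. Our algorithms take $N$ and bounds on $X$, $H$ and $\gamma$ as inputs.

The exponent $5/4$ comes from distribution testing. Certifying the law of one observation-action pair takes about $\sqrt Y/\gamma^2$ samples. Playing a pair optimistically $m$ times costs about $H\sqrt m$, and there are $AY$ pairs.

**Related work.** The closest later result is due to van Vuren et al. (2025), who build on the clustering method of Jedra et al. (2023). For episodes of length $H$ and known rewards, they obtain regret $\tilde O(H\sqrt{XAN}+Y(X^3A+XH^3))$ and a lower bound linear in $Y$. They require identifiability, and they require transition probabilities, emission probabilities and cluster sizes to be uniform up to constant factors. Random play then explores the whole model. We need no uniformity, although Theorem 2 has larger powers of $X$ and $A$ than their bound. Our lower bound shows that a cost linear in $Y$ does not extend to all ROMDPs.

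Ortner (2013) aggregates states using confidence intervals. Asadi et al. (2019) prove improved regret when equivalence classes are known, and study regret experimentally when they are not. Methods based on a decoder class (Jiang et al., 2017; Mhammedi et al., 2023) have the log-size of the class in their leading term, which here is $Y\log X$. If the gap may shrink with $N$, a term $\sqrt{YN}$ is unavoidable even for bandits (Lee et al., 2023). Lu and Zhang (2026) give the optimal rate in that bandit setting.

For ordinary MDPs with $S$ states, Zamir et al. (2026) obtain $\tilde O(\sqrt{HSAN}+HS^2A)$, following Zhang and Ji (2019) and Boone and Zhang (2024). They also show that an additive term linear in $H$ requires prior knowledge of $H$. Our variance analysis follows their approach and that of Azar et al. (2017) and Zhang et al. (2021). Planning against a guessed gain appears in Bertsekas (1998).

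We also use the weighted identity test of Acharya et al. (2015), the splitting of frequent symbols of Diakonikolas and Kane (2016), the hard distributions of Paninski (2008), and minimum-distance selection (Devroye and Lugosi, 2001). Guo et al. (2023) apply distribution testing in RL when extra observations are supplied in hindsight.

## 2 Rich Observation MDPs

A ROMDP has a set $\mathcal X$ of at most $X$ hidden states, a set $\mathcal Y$ of $Y\ge X$ observations, and $A$ actions. Each observation $y$ is emitted by a single hidden state $x_y$. At step $t$ the learner sees $y_t$, plays $a_t$, and receives $r_t\in[0,1]$. The joint law of $r_t$ and the next hidden state depends only on $(x_{y_t},a_t)$. That next state draws $y_{t+1}$ from its emission distribution.

The learner also draws $b_t\sim\mathrm{Bernoulli}(r_t)$. We call $z_t=(b_t,y_{t+1})\in\mathcal Z=\{0,1\}\times\mathcal Y$ the *outcome*. Its law is $P_{x,a}$, and we write $P_{y,a}=P_{x_y,a}$ and $P_t=P_{y_t,a_t}$. The mean and variance of $f$ under $P$ are $Pf$ and $V_P(f)$. A function $h$ of the observation or of the hidden state is read as a function of the outcome's second coordinate, and $\bar h(b,y)=b+h(y)$.

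**Assumption 1 (Bounded span).** For a known $H\ge1$, there are $\rho^*$ and $h^*:\mathcal X\to[0,H]$ with $\rho^*+h^*(x)=\max_aP_{x,a}\bar h^*$ for all $x$.

Such a pair exists, for some $H$, in every weakly communicating MDP. The regret is $\mathrm{Reg}_N=\sum_{t\le N}(\rho^*-r_t)$. We assume $H\le N$ in the upper bounds, which are trivial otherwise.

The ROMDP has *gap* $\gamma\in(0,1]$ if, for all $x,x',a$,
$$P_{x,a}=P_{x',a}\qquad\text{or}\qquad\|P_{x,a}-P_{x',a}\|_1\ge\gamma .$$
Every ROMDP has some gap. Our second algorithm needs more.

**Assumption 2 (Full separation).** $\|P_{x,a}-P_{x',a}\|_1\ge\gamma$ for all $a$ and all $x\ne x'$.

Full-rank transitions imply Assumption 2. It then holds with the gap parameter of Azizzadenesheli et al. (2016), truncated at 1.

Fix $\delta\in(0,1)$ and put $L=20\log(2YAN/\delta)$. The proofs use fewer than $(2YAN)^{15}$ events, each failing with probability at most $2e^{-L}$. "With high probability" (w.h.p.) means on their intersection, which has probability at least $1-\delta$. The constants $c_1,c_2,c_3$ are absolute and sufficiently large, and $O(\cdot)$ hides only absolute constants. "Within" refers to $\ell_1$ distance.

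## 3 Learning the Clusters of a ROMDP

All guarantees in this section hold under arbitrary adaptive action choices.

**Spectral learning.** A *stream* is a set of steps that use the same action, divided into *blocks* of at most $m$ steps. All steps in a block have the same observation. Whether step $t$ joins the stream, and in which block, is decided before $z_t$ is drawn. A block is *complete* when it has $m$ steps. We write $P^{(i)}$ and $\hat P^{(i)}$ for the true and empirical laws of block $i$.

Let $n(z)$ count the occurrences of $z$ in the stream so far, and put $k(z)=1+\lfloor n(z)/m\rfloor$. Form the matrix with entries $\hat P^{(i)}(z)/\sqrt{k(z)}$, with one row per complete block. Take its best rank-$X$ approximation and multiply column $z$ by $\sqrt{k(z)}$. The resulting rows $q_i$ are the *spectral estimates*.

**Lemma 1.** If $m\ge4L$, then w.h.p., at all times,
$$\sum_{i\text{ complete}}\ \sum_z\frac{(q_i(z)-P^{(i)}(z))^2}{k(z)}\le\frac{128XL}{m}.$$

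**Certified pooling.** Lemma 1 does not say which estimates are accurate, so we test them on fresh data. A *candidate* is a pair $(q,w)$ of vectors on $\mathcal Z$ with $w\ge|q|+1/(2Y)$ and $\|w\|_1\le5$. Define
$$d_{q,w}(P)=\sum_z\frac{(P(z)-q(z))^2}{w(z)},\qquad\theta=\frac{\gamma^2}{320}.$$

**Lemma 2.** Given a candidate and $O(\sqrt YL/\theta)$ independent draws from $P$, a polynomial-time test w.h.p. accepts if $d_{q,w}(P)\le\theta$ and rejects if $d_{q,w}(P)\ge4\theta$.

> **Algorithm 1 (Pooling).** Let $m=\lceil c_1(\sqrt Y+X^2)L/\gamma^2\rceil$. Treat each action $a$ separately.
> 1. Every pair $(y,a)$ starts *free*. The plays of free pairs form a stream, in which each pair's plays are cut into consecutive blocks.
> 2. When a block completes, test it against every candidate stored before the block was opened.
> 3. If the test accepts some $(q,w)$, the pair ceases to be free. It joins a *pool* whose founding vector is within $\gamma/2$ of $q$. If there is none, it founds a pool with vector $q$.
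> 4. After each completion, recompute the spectral estimates. Store every $(q_i,\,|q_i|+k/(2Y))$ that is a candidate.

A pooling is *valid* if two pooled pairs share a pool exactly when they have the same action and the same law. A valid pooling has at most $XA$ pools.

**Lemma 3.** W.h.p., Algorithm 1 maintains a valid pooling, and free pairs are played at most $4AYm$ times.

**Decoding under full separation.** Under Assumption 2, every play is informative about the hidden state. We can then skip certification and tolerate a bounded number of mistakes. Action 1 serves as a reference for aligning the clusters of different actions.

> **Algorithm 2 (Decoding).** Let $\epsilon=\gamma/64$ and $B=\lceil c_2X^2YL^2/\gamma^2\rceil$.
> 1. *Lists.* Keep a stream for each action $a$ and each power of two $m\in[4L,N]$. For each $y$, plays $m+1,\dots,2m$ of $(y,a)$ form one block. When a block completes, add all spectral estimates of its stream to a list $\mathcal Q_a$.
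> 2. *Signatures.* Separately, cut each pair's plays into batches of $\lceil2L/\epsilon^2\rceil$. When a batch ends with empirical law $\hat P$, set the pair's signature to a minimizer over $q\in\mathcal Q_a$ of
> $$\Phi(q)=\max_{q',q''\in\mathcal Q_a}|\langle q-\hat P,\operatorname{sign}(q'-q'')\rangle|.$$
> Use the list as it stood when the batch opened. Initially each list is $\{0\}$ and each signature is $0$. Let $s_t$ be the signature of $(y_t,a_t)$ when it is played.
> 3. *Tags.* If $y_t$ was last visited at $t'<t$, the tag of $t$ is $(a_{t'},s_{t'})$. The *neighbors* of $t$ are the earlier calibration steps whose tags have action $a_{t'}$ and a vector within $10\epsilon$ of $s_{t'}$.
> 4. *Output.* If $t$ has more than $4B$ neighbors, look for a neighbor $u$ such that $s_u$ is within $10\epsilon$ of $s_v$ for more than half of the neighbors $v$, and output $s_u$. If there is no output, $t$ is a *calibration step* and action 1 is played.

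An output *names* the hidden state $x$ for which $P_{x,1}$ is closest to it.

**Lemma 4.** Under Assumption 2, w.h.p., two outputs name the same state exactly when they are within $30\epsilon$. At all but $7XAB$ steps, there is an output and it names $x_{y_t}$.

## 4 RL in ROMDP

Our basic routine receives a target gain $\rho\in[0,1]$ and keeps a value function that only decreases. We allow up to $C$ *faulty* steps, at which it is shown a wrong observation or its action is overridden. Put
$$\lambda=\min\Big\{\frac1{200H},\,L\sqrt{\frac{XA}{HN}}\Big\},\qquad\kappa=8(YL+C).$$

For a free pair, let $k$ be the largest power of two not exceeding its number of plays. Let $\hat P$ be the empirical law of its first $k$ outcomes. Its index is
$$U(y,a;h)=\hat P\bar h+H\sqrt{2L/k}.$$
A pool records the outcomes that its members obtain after joining it. If the record has size $n$ and empirical law $\hat P$, each member has index
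$$U(y,a;h)=\hat P\bar h+3\lambda V_{\hat P}(\bar h)+\frac{L/\lambda+H\kappa}{n}.$$
In either case the index is $2H$ when there are no data.

> **Algorithm 3 (Target$(\rho)$).** Start with no data and $h\equiv H$. At each step:
> 1. While some $y$ has $h(y)+\rho>\max_aU(y,a;h)+1/N$, decrease $h(y)$ by $1/N$. If a value becomes negative, stop and *reject*.
> 2. Play an action of largest index at the observation shown.

**Lemma 5.** Run Target$(\rho)$ for $\tau\le N$ steps on a ROMDP that satisfies Assumption 1 and has at most $Y$ observations. Suppose that either $C=0$ or all pairs are pooled from the start. Define
$$R=c_3R_0,\qquad R_0=L\sqrt{HXAN}+HXAL(YL+C)+HL\sqrt{YAF}.$$
W.h.p., if the pooling is valid, at most $F$ steps play free pairs, and at most $C$ steps are faulty, then:

1. The routine does not reject if $\rho\le\rho^*$.
2. $\tau(\rho-\rho^*)\le R$.
3. $\sum_{t\le\tau}(\rho^*-b_t)\le R+2\tau(\rho^*-\rho)_+$.

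> **Algorithm 4 (Gain search).** Set $\ell=0$ and $\omega=1$. Stop after $N$ steps in total.
> 1. While $\omega>1/N$: run Target$(\ell+\omega/2)$ for up to $\lceil4R/\omega\rceil$ steps. If it does not reject, add $\omega/4$ to $\ell$. In either case, multiply $\omega$ by $3/4$.
> 2. Run Target$(\ell)$ for the remaining steps, playing arbitrarily if it rejects.

**Theorem 1.** Consider a ROMDP with gap $\gamma$ that satisfies Assumption 1. Run Algorithm 4 with $C=0$, $F=4AYm$, and a fresh copy of Algorithm 1 in each run. With probability at least $1-\delta$,
$$\mathrm{Reg}_N=O\Big(L^2\sqrt{HXAN}+L^3\,\frac{HAY(Y^{1/4}+X)}{\gamma}\Big).$$

**Remark.** If no gap is known, choose $\gamma\le1$ to equate the two terms. On any fixed ROMDP this is a valid gap for all large $N$, and the regret is then $\tilde O(\sqrt{HXAN})$.

Under Assumption 2 we instead run Algorithm 2 throughout, and give the same label to outputs within $30\epsilon$ of each other. Algorithm 4 starts at the first output and treats labels as observations, with one pool per label-action pair. At calibration steps it is shown the most recent label.

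**Theorem 2.** Under Assumptions 1 and 2, this algorithm, with $F=0$ and $C=7XAB$, satisfies with probability at least $1-\delta$
$$\mathrm{Reg}_N=O\Big(L^2\sqrt{HXAN}+L^4\,\frac{HX^4A^2Y}{\gamma^2}\Big).$$

Both algorithms run in time polynomial in $Y$, $A$ and $N$. A run of Target makes at most $YHN+1$ decrements, and each list has $O(N^2)$ entries.

## 5 Lower Bounds

**Theorem 3.** There are absolute constants $c,Y_0>0$ such that the following hold for all $Y\ge Y_0$, $A\ge2$, $H\ge1$, and every algorithm.

(a) Let $\gamma\le1/4$ and $N\ge AY(Y+H)$. Some ROMDP with five hidden states and gap $\gamma$ satisfies Assumption 1 and has
$$\mathbb E\,\mathrm{Reg}_N\ge c\min\Big\{\sqrt{\min(H,Y)\,HAN},\ \frac{HAY^{5/4}}\gamma\Big\}.$$

(b) Let $N\ge8HY$. Some ROMDP with at most four hidden states satisfies Assumptions 1 and 2 with $\gamma=1$ and has $\mathbb E\,\mathrm{Reg}_N\ge cHY$.

By (a), any regret bound must either have an additive term of order $HAY^{5/4}/\gamma$ or lose a factor of order $\sqrt{\min(H,Y)}$ in its leading term. By (b), the factor $HY$ in Theorem 2 is necessary.

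**Corollary 1.** Let $Y$ be sufficiently large, $A\ge10$, $10\le X\le Y^{1/4}$ and $\gamma\le1/4$, and let $H\ge20\log_AX$ be an integer. For every $N\ge AY^{3/2}(Y+H)/\gamma^2$, the minimax expected regret over the class of Theorem 1 is
$$\tilde\Theta\big(\sqrt{HXAN}+HAY^{5/4}/\gamma\big).$$

The second term is the larger one until $N$ exceeds this threshold by a factor of order $\min(H,Y)/X$.

## 6 Conclusion

The minimax regret of the hidden MDP is attainable in every weakly communicating ROMDP, up to an additive cost that depends only logarithmically on the horizon. This cost grows as $Y^{5/4}$ in general and as $Y$ under full separation. We have not determined the optimal cost when $X>Y^{1/4}$ or when the span is only polylogarithmic. We also do not claim that the powers of $X$, $A$ and $\gamma$ in Theorem 2 are optimal.

## Appendix A. Proof of Lemma 1

Inequalities (C1)–(C4) are stated in Appendix G.

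Give each outcome $z$ the copies $(z,1),\dots,(z,N+1)$. At any step, the *active* copy is $(z,k(z))$, with $k$ evaluated before the step. Each copy receives at most $m$ outcomes while it is active.

For a step $t$ of the stream, define a matrix $\xi_t$ with rows indexed by blocks and columns indexed by copies. Its only nonzero row is that of the current block. That row has entry $\mathbb 1\{z_t=z\}-P_t(z)$ at the active copy of each $z$, and zero elsewhere. These matrices are martingale differences of norm at most $\sqrt2$.

Each block has at most $m$ steps, so $\|\sum_t\mathbb E_t\xi_t\xi_t^\top\|\le m$, where $\mathbb E_t$ conditions on the history before $z_t$. The matrix $\sum_t\mathbb E_t\xi_t^\top\xi_t$ is dominated by the diagonal matrix with entries
$$\mu_{z,j}=\sum_tP_t(z)\,\mathbb 1\{(z,j)\text{ is active at }t\}.$$
By (C1) with $\eta=1/2$, we have $\mu_{z,j}-m\le\mu_{z,j}/2+2L$, so $\mu_{z,j}\le3m$. Then (C2) gives $\|\sum_t\xi_t\|\le4\sqrt{mL}$ at all times.

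Now add the first $k(z)$ copies of each column $z$ and divide by $\sqrt{k(z)}$. This is right multiplication by a matrix with orthonormal columns, so it does not increase the norm. Keep the rows of complete blocks and divide by $m$. The result is $\hat M-M$, where $\hat M_{iz}=\hat P^{(i)}(z)/\sqrt{k(z)}$ and $M_{iz}=P^{(i)}(z)/\sqrt{k(z)}$. Hence $\|\hat M-M\|\le4\sqrt{L/m}$.

The matrix $M$ has at most $X$ distinct rows. The best rank-$X$ approximation $\hat M_X$ therefore satisfies $\|\hat M_X-M\|\le8\sqrt{L/m}$. This difference has rank at most $2X$, so its squared Frobenius norm is at most $128XL/m$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Lemma 2.** Write $d=d_{q,w}(P)$ and $\bar d=\max(d,\theta)$. Let $\hat P_1,\hat P_2$ be independent empirical laws of $n=\lceil100\sqrt{2Y}/\theta\rceil$ draws each, and put
$$\hat d=\sum_z\frac{(\hat P_1(z)-q(z))(\hat P_2(z)-q(z))}{w(z)}.$$
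Let $v=(P-q)/\sqrt w$, and let $\Sigma\preceq\operatorname{diag}(P/w)$ be the covariance of the indicator vector of one draw, divided by $\sqrt w$. Then $\mathbb E\hat d=d$ and
$$\operatorname{Var}\hat d=\frac{2v^\top\Sigma v}{n}+\frac{\|\Sigma\|_F^2}{n^2}.$$
Since $w\ge|q|$ and $w\ge1/(2Y)$,
$$\|\Sigma\|_F\le\|q/w\|_2+\|(P-q)/w\|_2\le\sqrt{2Y}(1+\sqrt d).$$
Thus $\|\Sigma\|_F/n\le\bar d/50$ and $\operatorname{Var}\hat d\le\bar d^2/16$. By Chebyshev's inequality, $|\hat d-d|<\bar d/2$ with probability at least $3/4$. Accept if the median of $\lceil8L\rceil$ independent copies is at most $2\theta$. By Hoeffding's inequality, the error probability is at most $e^{-L}$. ∎

**Lemma 3.** When a block opens, the next $m$ outcomes of its pair can be drawn in advance, independently of the stored candidates. Lemma 2 therefore applies to every test.

If $(q,w)$ is accepted for a pair with law $P$, Cauchy–Schwarz gives $\|P-q\|_1<\sqrt{20\theta}=\gamma/4$. Two accepted vectors are thus at distance less than $\gamma/2$ if the laws agree, and greater than $\gamma/2$ otherwise. The pooling is valid.

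Fix an action, and suppose that a $(4Y+1)$-st block is opened. Until then $\sum_zk(z)\le6Y$. Call a complete block *accurate* if
$$2Y\sum_z(q_i(z)-P^{(i)}(z))^2/k(z)\le\theta .$$
An accurate block has $\|q_i-P^{(i)}\|_1\le\sqrt{3\theta}\le1$. Its estimate is therefore stored as a candidate $(q_i,w)$, and $d_{q_i,w}(P^{(i)})\le\theta$.

By Lemma 1, at most $256XYL/(m\theta)\le Y/X$ blocks are inaccurate at any time. Hence a law has such a candidate once it has $\lfloor Y/X\rfloor+1$ complete blocks. From then on, each pair with that law can finish its open block and open at most one more, because the new block is accepted on completion. A law that has not reached this count has at most one open block per pair.

The number of opened blocks is therefore at most $X(Y/X+1)+2Y\le4Y$, a contradiction. So each action has at most $4Ym$ free plays. ∎

## Appendix C. Proof of Lemma 4

**Signatures.** Call step $t$ *bad* if $\|s_t-P_t\|_1>5\epsilon$. We show that each action has at most $B$ bad steps.

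Each stream has at most $Y$ blocks, so $\sum_zk(z)\le3Y$. Lemma 1 and Cauchy–Schwarz give
$$\sum_i\|q_i-P^{(i)}\|_1^2\le384XYL/m.$$
Suppose $\mathcal Q_a$ has no vector within $\epsilon$ of $P_{x,a}$. Then stream $(a,m)$ has at most $384XYL/(m\epsilon^2)$ complete blocks from state $x$. A pair played $n\ge16L$ times has a complete block of size $m>n/4$. Summing over at most $L$ sizes, the number of plays of $a$ in $x$ so far is at most
$$16LY+\sum_m4m\cdot\frac{384XYL}{m\epsilon^2}=O(XYL^2/\gamma^2).$$

Now suppose a batch with law $P$ opens when the list contains some $q^\circ$ within $\epsilon$ of $P$. By Hoeffding's inequality, $|\langle\hat P-P,\sigma\rangle|\le\epsilon$ for every sign vector $\sigma$ used in $\Phi$. So $\Phi(q^\circ)\le2\epsilon$, and the minimizer $q$ satisfies
$$\|q-q^\circ\|_1\le\Phi(q)+\Phi(q^\circ)\le4\epsilon.$$
Once $q^\circ$ is listed, each pair with law $P$ therefore has at most two more batches of bad steps. Summing over states and observations gives at most $B$ bad steps per action.

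**Outputs.** An output is within $10\epsilon$ of the signatures of more than $2B$ calibration steps, and one of these steps is not bad. It is therefore within $15\epsilon$ of some $P_{x,1}$. Since $\gamma>60\epsilon$, the first claim follows.

Call a tag *good* if the step that supplied it is not bad. Each step supplies at most one tag, so at most $B$ tags with a given action are not good.

Suppose $t$ has a good tag and more than $4B$ neighbors. Every neighbor with a good tag has hidden state $x_{y_t}$, by Assumption 2 and $20\epsilon<\gamma$. At most $B$ neighbors are themselves bad. Hence a strict majority of the neighbors have signatures within $5\epsilon$ of $P_{y_t,1}$. Any of these qualifies as an output. Every qualifying output is within $10\epsilon$ of one of them, because two strict majorities intersect. So there is an output and it names $x_{y_t}$.

It remains to count the other steps. At most $Y$ have no tag, and at most $AB$ have a tag that is not good. Among calibration steps with good tags, the same hidden state and the same tag action, each is a neighbor of all later ones. There are thus at most $4B+1$ of them. The total is at most $Y+AB+XA(4B+1)\le7XAB$. ∎

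## Appendix D. Proof of Lemma 5

Generate outcomes from independent i.i.d. *stacks*. Each pair has a stack for its free plays. Each action and distinct law has a stack for its pooled plays. Throughout, $y_t$ and $a_t$ are the true observation and the executed action, and $h_t$ is the value function when $a_t$ is chosen. Put $g_t=h_t-h^*$. The order of decrements and the tie-breaking rule play no role.

### D.1 Estimates in a pool

Consider a pool with law $P$, record size $n$ and empirical law $\hat P$. Let $\tilde P$ be the empirical law of the first $n$ entries of its stack.

A step $t$ contributes equally to the record and to the used part of the stack unless $t$ or $t+1$ is faulty. If the used part has size $n'$, the two share at least $\max(n,n')-2C$ entries. At least $n-2C$ of these lie among the first $n$ entries of the stack. Hence $\|\hat P-\tilde P\|_1\le4C/n$.

Squared Hellinger distance is at most both the $\ell_1$ distance and the KL divergence. So (C3) gives $\|\sqrt{\hat P}-\sqrt P\|_2^2\le\kappa/n$. For every $f$ whose range has length at most $2H$, it follows that
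$$|(\hat P-P)f|\le2\sqrt{\frac{V_P(f)\kappa}n}+\frac{2H\kappa}n,\qquad\Big|\sqrt{V_{\hat P}(f)}-\sqrt{V_P(f)}\Big|\le2H\sqrt{\frac\kappa n}.\tag{1}$$
For the first inequality, apply $\hat P-P=2\sqrt P(\sqrt{\hat P}-\sqrt P)+(\sqrt{\hat P}-\sqrt P)^2$ to $f-Pf$. For the second, use $\sqrt{V_P(f)}=\min_u\|\sqrt P(f-u)\|_2$ and the triangle inequality.

Applying (C1) to the stack also gives
$$|(\hat P-P)\bar h^*|\le\lambda V_P(\bar h^*)+\frac{L/\lambda+H\kappa/2}{n}.\tag{2}$$

### D.2 Optimism

Suppose $g=h-h^*\ge0$. We claim that $U(y,a;h)\ge P_{y,a}\bar h^*$. This is immediate with no data, and follows from Hoeffding's inequality for a free pair. For a pool, $V_{\hat P}(g)\le H\hat Pg$, so (1) gives
$$V_P(\bar h^*)\le3V_{\hat P}(\bar h)+3H\hat Pg+12H^2\kappa/n.$$
Substituting into (2) and using $\lambda H\le1/200$ proves the claim.

If $\rho\le\rho^*$, a decrement at $y$ therefore leaves
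$$h(y)-1/N>\max_aP_{y,a}\bar h^*-\rho\ge h^*(y).$$
By induction $h\ge h^*\ge0$ throughout, which proves part 1.

### D.3 Sums of variances

Let $f_t:\mathcal Y\to[0,\beta]$ be predictable and pointwise nonincreasing in $t$. Each coordinate decreases by at most $\beta$ in total, so
$$\sum_{t\le\tau}\big(f_t(y_{t+1})-f_t(y_t)\big)\le\beta(Y+1).\tag{3}$$
Write
$$V_{P_t}(f_t)=[P_tf_t^2-f_t^2(y_{t+1})]+[f_t^2(y_{t+1})-f_t^2(y_t)]+[f_t^2(y_t)-(P_tf_t)^2].$$
The first bracket is a martingale difference with variance at most $4\beta^2V_{P_t}(f_t)$. Apply (C1) to it with $\eta=1/(8\beta^2)$, apply (3) to the second bracket, and factor the third. This yields
$$\sum_tV_{P_t}(f_t)\le4\beta\sum_t\big(f_t(y_t)-P_tf_t\big)_++O(\beta^2YL).\tag{4}$$

Define
$$e_t=(h_t(y_t)+\rho-P_t\bar h_t)_+\le2H,\qquad E=\sum_te_t,\qquad\Gamma=\tau(\rho^*-\rho)_+.$$
Then $h_t(y_t)-P_th_t\le e_t+1$. By Assumption 1,
$$g_t(y_t)-P_tg_t\le e_t+\rho^*-\rho.\tag{5}$$
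Apply (4) to $h_t$ and to $g_t+H$, and use $V_P(\bar h)\le2V_P(h)+1/2$. We get
$$\begin{aligned}W&:=\sum_tV_{P_t}(\bar h_t)\le8HE+O(HN+H^2YL),\\G&:=\sum_tV_{P_t}(g_t)\le8H(E+\Gamma)+O(H^2YL).\end{aligned}\tag{6}$$

At a step that is not faulty, the exit condition of the loop gives
$$e_t\le1/N+\big(U(y_t,a_t;h_t)-P_t\bar h_t\big)_+.$$

### D.4 Free steps

A uniform bound over all value functions, taken separately for each pair, would lose a factor $\sqrt Y$. Monotonicity lets all pairs share one union bound.

For a pair $p$ and a power of two $k\le N$, let $\hat P_{p,k}$ be the empirical law of the first $k$ entries of its stack. For an ordering $\prec$ of $\mathcal Z$, let $\Delta_{p,k}(\prec)$ be the largest value of $|\hat P_{p,k}(S)-P_p(S)|$ over initial segments $S$. Integrating (C4) gives $\mathbb E\exp(k\Delta_{p,k}(\prec)^2)\le3$.

These variables are independent across pairs. Markov's inequality and a union bound over the $(2Y)!$ orderings show that w.h.p., for all $k$ and $\prec$,
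$$\sum_pk\Delta_{p,k}(\prec)^2\le YA\log3+2Y\log(2Y)+L\le2YAL.\tag{7}$$

Consider the free steps other than first plays, and let $(p_t,k_t)$ be the pair and sample size used. Each $(p,k)$ is used at most $k$ times, and there are at most $L$ values of $k$. By (7) and Cauchy–Schwarz, every ordering satisfies
$$\sum_t\Delta_{p_t,k_t}(\prec)\le L\sqrt{2YAF}.$$

Fix a level $v$. The sets $\{z:\bar h_t(z)>v\}$ are nested in $t$, so they are all initial segments of a single ordering $\prec_v$. Since $\bar h_t=\int_0^{2H}\mathbb 1\{\bar h_t>v\}\,dv$,
$$\sum_t|(\hat P_{p_t,k_t}-P_t)\bar h_t|\le\int_0^{2H}\sum_t\Delta_{p_t,k_t}(\prec_v)\,dv\le2HL\sqrt{2YAF}.$$
Likewise $\sum_t1/k_t\le YAL$, so the bonuses sum to at most $HL\sqrt{2YAF}$. There are at most $\min(F,YA)\le\sqrt{YAF}$ first plays. Free steps therefore contribute $O(R_0)$ to $E$.

### D.5 Pooled steps and conclusion

Split $\bar h_t=\bar h^*+g_t$. Apply (2) to $\bar h^*$ and (1) to $g_t$, and use
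$$V_P(\bar h^*)\le2V_P(\bar h_t)+2V_P(g_t),\qquad V_{\hat P}(\bar h_t)\le2V_P(\bar h_t)+\frac{8H^2\kappa}n,$$
$$2\sqrt{\frac{V_P(g_t)\kappa}n}\le\frac{V_P(g_t)}{200H}+\frac{200H\kappa}n.$$
For a pool with $n\ge1$, this gives
$$U-P\bar h_t\le8\lambda V_P(\bar h_t)+\frac{3V_P(g_t)}{200H}+O\Big(\frac{L/\lambda+H\kappa}{n}\Big).$$

The terms $1/n$ sum to at most $XAL$. Faulty steps and empty pools contribute at most $2H(C+XA)$. By the choice of $\lambda$, both $\lambda HN$ and $XAL^2/\lambda$ are $O(R_0)$. With (6),
$$E\le8\lambda W+\frac{3G}{200H}+O(R_0)\le0.44E+0.12\Gamma+O(R_0).$$
Hence $E\le\Gamma/4+O(R_0)$.

For part 2 we may assume $\rho>\rho^*$, so that $\Gamma=0$. Sum (5), and apply (3) and (C1) with $\eta=1/(2H)$:
$$\tau(\rho-\rho^*)\le E+\frac G{2H}+2HL+2H(Y+1)=O(R_0).$$

For part 3, the definition of $e_t$ gives
$$\rho-b_t\le e_t+[P_t\bar h_t-\bar h_t(z_t)]+[h_t(y_{t+1})-h_t(y_t)].$$
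By (C1), (3) and (6), the sum is at most $E+\lambda W+L/\lambda+H(Y+1)\le\Gamma+O(R_0)$. Adding $\tau(\rho^*-\rho)\le\Gamma$ completes the proof. ∎

## Appendix E. Proofs of Theorems 1 and 2

Suppose the conclusions of Lemma 5 hold in every run. We check that $\rho^*\in[\ell,\ell+\omega]$ throughout. A rejection implies $\rho^*<\ell+\omega/2$, by part 1. A full run without rejection implies $\rho^*\ge\ell+\omega/4$, by part 2. Both updates preserve the invariant.

By part 3, each run in the loop contributes at most $R+\omega\lceil4R/\omega\rceil\le5R+1$ to $\sum_t(\rho^*-b_t)$. The final run contributes at most $R+2$. There are at most $\log_{4/3}N+2\le L$ runs. The Azuma–Hoeffding inequality gives $\sum_t(b_t-r_t)\le\sqrt{NL}$. Hence $\mathrm{Reg}_N=O(LR_0)$.

For Theorem 1, Lemma 3 supplies the hypotheses of Lemma 5. Substituting $F=4AYm$ and $C=0$ gives the bound.

For Theorem 2, consider the variant in which Algorithm 4 is shown the hidden state named by each output. This state is determined by the history, so Lemma 5 applies to the variant, with the hidden MDP as the environment. Its pooling is valid by Assumption 2, and it has at most $7XAB$ faulty steps by Lemma 4.

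On the event of Lemma 4, the variant differs from the actual algorithm only by a one-to-one renaming of labels. Indeed, a state that has not yet been named has no data, keeps the value $H$, and affects no other index. The steps before the first output cost at most $C$. Substituting $F=0$ and $C=7XAB$ gives the bound. ∎

## Appendix F. Proofs of Theorem 3 and Corollary 1

Both constructions have $n$ *home* observations, a *good* region and a *poor* region. The process starts at home. Rewards are Bernoulli$(1/2)$ at home, 1 in the good region, and 0 in the poor region. In either region, every action leads to a uniform home observation with probability $1/H$, and otherwise to a uniform observation of the same region.

### F.1 Part (a)

**The instances.** Put $n=\lfloor(Y-1)/3\rfloor$, $\beta=4\gamma$, and
$$k=\Big\lfloor\min\Big\{\frac N{AY(Y+H)},\frac{\sqrt n}{\beta^2}\Big\}\Big\rfloor\ge1,\qquad\varepsilon=\frac1{20\sqrt k}.$$
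The poor region has $2n$ observations $(i,\pm)$, and the good region has all remaining non-home observations.

At home, action 1 leads to a uniform home observation. The other $n(A-1)$ home pairs are *risky*. In the null model, every risky pair has the same law $P_0$. It enters the good region with probability $1/2-\varepsilon$ and the poor region otherwise, uniformly within each.

For a risky pair $j$ and $S\in\{\pm1\}^n$, the model $M_{j,S}$ changes only the law of $j$. The new law $P_S$ enters the good region uniformly with probability $1/2+\varepsilon$. It moves to $(i,\pm)$ with probability $(1/2-\varepsilon)(1\pm\beta S_i)/(2n)$.

This is a ROMDP with uniform emissions and five hidden states:

- the observation of $j$;
- the other home observations;
- the good region;
- the half $\{(i,S_i)\}_i$ of the poor region;
- the other half of the poor region.

The two home states agree except under the action of $j$, where their distance is at least $(1/2-\varepsilon)\beta\ge\gamma$. The two poor states always agree. All other distances are at least 1, because of the rewards. So the model has gap $\gamma$.

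Let $\Delta=H\varepsilon/(n+H)$. Substitution shows that the optimality equation holds with $\rho^*=1/2+\Delta$ and the following biases, in the order listed:
$$(n-1)\Delta,\quad-\Delta,\quad H(1-\rho^*),\quad-H\rho^*,\quad-H\rho^*.$$
Their span is $H$, so Assumption 1 holds after a shift.

**The first $k$ plays reveal little.** For some $\alpha\in(0,1/2]$ depending only on $\varepsilon$,
$$\sum_z\frac{P_S(z)P_{S'}(z)}{P_0(z)}=1+\frac{4\varepsilon^2}{1/4-\varepsilon^2}+\alpha\beta^2\frac{\langle S,S'\rangle}n.$$
Raise this to the power $k$ and average over independent uniform $S,S'$. Using $1+u\le e^u$ and $\cosh u\le e^{u^2/2}$,
$$1+\chi^2\big(\mathbb E_SP_S^{\otimes k}\,\big\|\,P_0^{\otimes k}\big)\le\exp\Big(17k\varepsilon^2+\frac{k^2\beta^4}{8n}\Big)\le\frac54.$$
The total variation distance between these laws is thus at most $1/4$.

Let $K_0=k\lfloor n(A-1)/4\rfloor$. Let $\tau$ be the first time at which $N$ steps, $K_0$ risky plays, or $k$ plays of $j$ have occurred. Let $\mathcal E_j$ be the event that $j$ has been played fewer than $k$ times by then.

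In the null model, at most $K_0/k$ pairs receive $k$ of the first $K_0$ risky plays. So some $j$ has null probability $\mathbb P(\mathcal E_j)\ge3/4$. This event depends on the law of $j$ only through its first $k$ outcomes. Hence, for some $S$, it has probability at least $1/2$ in $M_{j,S}$.

**Regret in $M_{j,S}$.** Let $\phi$ equal $0$ at home, $H/2$ in the good region, and $-H/2$ in the poor region. Then $P_{y,a}\bar\phi-\phi(y)$ equals $1/2+H\varepsilon$ at $j$, equals $1/2-H\varepsilon$ at other risky pairs, and equals $1/2$ elsewhere. Let $K$ count the risky plays up to $\tau$. Optional stopping gives
$$\mathbb E\sum_{t\le\tau}(\rho^*-r_t)\ge\mathbb E[\Delta\tau+H\varepsilon K]-2H\varepsilon k-H/2.$$
By the optimality equation, the expected regret after $\tau$ is at least $-H$.

On $\mathcal E_j$, either $\tau=N$ or $K=K_0$. The choice of $k$ gives $\Delta N\ge H\varepsilon K_0$. For $Y\ge Y_0$ we conclude that
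$$\mathbb E\,\mathrm{Reg}_N\ge\tfrac12H\varepsilon K_0-2H\varepsilon k-2H=\Omega(HAY\sqrt k).$$
Substitute $k$ and use $HY/(Y+H)\ge\min(H,Y)/2$. ∎

### F.2 Part (b)

Give each region one observation, and put $n=Y-2$. Assign each home observation an independent uniform parity, which is its hidden state. Actions of that parity lead to the good region, and the others lead to the poor region. Assumption 2 holds with $\gamma=1$.

The gain is $\rho^*=(H+1/2)/(H+1)$. The biases at home and in the two regions are $0$, $H(1-\rho^*)$ and $-H\rho^*$. So the span is $H$, and the expected regret is at least $H\,\mathbb E[\text{number of wrong parities}]-H$.

The first $n$ home visits contain at least $n/2$ distinct observations in expectation. Independently of which observations appear, these visits occur within $N$ steps with probability at least $3/4$, by Markov's inequality. At each first visit, the parity played is wrong with probability $1/2$. Some assignment therefore has expected regret at least $3Hn/16-H$. ∎

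### F.3 Corollary 1

Theorem 1 with $\delta=1/N$ gives the upper bound. Theorem 3(a) gives the second term of the lower bound.

For the first term we use Theorem 5 of Jaksch et al. (2010). If $X,A\ge10$, $H\ge20\log_AX$ and $T\ge HXA$, every learner has expected regret at least $0.015\sqrt{HXAT}$ after $T$ steps on some MDP with $X$ states, $A$ actions and diameter $H$.

Slow such an MDP down: with probability $3/4$, a step leaves the state unchanged and gives reward 0. The bias is unchanged, the gain is divided by 4, and Assumption 2 holds with $\gamma=1$. Let one state emit the surplus observations.

A learner for the slowed MDP can be simulated on the original one. Except with probability $e^{-N/32}$, its $N$ steps include at least $T=\lceil N/8\rceil$ real steps, and later real steps contribute expected regret at least $-H$. Its worst-case expected regret is therefore at least $0.015\sqrt{HXAT}-H-O(1)$. ∎

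## Appendix G. Concentration inequalities

**(C1)** Let $\xi_t\le\beta$ be martingale differences and fix $0<\eta\le1/\beta$. With probability at least $1-e^{-L}$, for all $\tau$,
$$\sum_{t\le\tau}\xi_t\le\eta\sum_{t\le\tau}\mathbb E_t\xi_t^2+L/\eta.$$
This follows from Ville's inequality and $e^u\le1+u+u^2$ for $u\le1$.

**(C2)** (Tropp, 2011, Corollary 1.3.) Let $\xi_t$ be $d_1\times d_2$ martingale differences with $\|\xi_t\|\le\beta$. Consider the event that, at some time, $\|\sum\xi_t\|\ge u$ while both $\|\sum\mathbb E_t\xi_t\xi_t^\top\|$ and $\|\sum\mathbb E_t\xi_t^\top\xi_t\|$ are at most $v$. Its probability is at most $(d_1+d_2)\exp\big(-\frac{u^2/2}{v+\beta u/3}\big)$.

**(C3)** (Cover and Thomas, 2006, Theorem 11.2.1.) The empirical law $\tilde P$ of $n$ independent draws from $P$ on $\mathcal Z$ satisfies $\mathbb P(\mathrm{KL}(\tilde P\|P)>u)\le(n+1)^{|\mathcal Z|}e^{-nu}$. We use $u=3YL/n$.

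**(C4)** (Massart, 1990.) The empirical distribution function of $k$ independent draws differs from the true one by more than $u$ in supremum norm with probability at most $2e^{-2ku^2}$.
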